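# Uniform Weak Fluctuation Bounds for the Hybrid Steepest Descent Method, with Applications to Split Variational Inclusion and Constrained Convex Minimization Problems

Claude

*Autonomous unpublished manuscript*

We bound the number of oscillations of the hybrid steepest descent method in Hilbert space without assuming that its parameters have a divergent sum, so that norm convergence may fail. Let the method be driven by a nonexpansive mapping with a fixed point and by a $q$-contraction, and let $R$ measure the size of the data. For all nonincreasing parameters in $[0,1/2]$ and every $r>1+\pi/\arccos q$, each unit linear measurement of the Cesàro means of the iterates makes at most $c(q,r)(R/\varepsilon)^r$ jumps of size $\varepsilon$. No exponent below $\pi/\arccos q$ is possible. For mappings of gradient type, such a bound holds for the iterates themselves. For summable parameters the exponent drops to the optimal value $2$, with a constant depending on their sum. We also obtain dimension-free bounds of optimal order $\varepsilon^{-2}$ for Baillon's nonlinear ergodic theorem and for the gradient-projection algorithm with step sizes at most $\bar\gamma<2/L$.

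## 1. Introduction

Many iterative methods for inverse problems and constrained optimization converge only weakly. Weak convergence guarantees that each linear measurement of the iterates eventually settles. It does not say how many times the measurement may change by a given amount before it does.

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ be nonempty, closed, and convex, and let $f:H_1\to\mathbb R$ be convex with $L$-Lipschitz gradient. Write $U$ for the solution set of the constrained convex minimization problem

$$\text{minimize }\{f(x):x\in C\}.\tag{1}$$

The gradient-projection algorithm (GPA) for (1) is

$$x_{n+1}=Q_{\gamma_n}x_n,\qquad Q_\gamma:=P_C(I-\gamma\nabla f).\tag{2}$$

If $U\ne\emptyset$ and the step sizes lie in a compact subset of $(0,2/L)$, it converges weakly. Xu [1], building on an example of Hundal [2], showed that it need not converge in norm.

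Given maximal monotone operators $B_1,B_2$ and a bounded linear operator $A:H_1\to H_2$, the split variational inclusion problem (SVIP) asks for $x\in H_1$ with

$$0\in B_1x,\qquad 0\in B_2(Ax).\tag{3}$$

Write $\Gamma$ for its solution set. Byrne et al. [3] proved weak convergence for the iterates of

$$J:=J_\lambda^{B_1}\big(I+\xi A^*(J_\lambda^{B_2}-I)A\big),\tag{4}$$

where $J^B_\lambda=(I+\lambda B)^{-1}$. For a general nonexpansive mapping with a fixed point, Baillon's ergodic theorem [4] gives weak convergence of the Cesàro means $\bar x_n=(x_1+\dots+x_n)/n$ of an orbit.

Norm convergence is usually restored by the hybrid steepest descent method of Yamada [5] or the viscosity method of Moudafi [6]. As observed in [7], both have the form

$$x_{n+1}=(1-\alpha_n)Tx_n+\alpha_n\Phi x_n,\tag{5}$$

with $T$ nonexpansive and $\Phi$ a contraction. Deepho and Kumam [8] applied this method to the common solution set $\Omega=U\cap\Gamma$ through the scheme

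$$u_n=Jx_n,\qquad x_{n+1}=\alpha_n\varsigma Vu_n+(I-\mu\alpha_nD)S_nu_n.\tag{6}$$

Here $V$ is Lipschitz, $D$ is strongly positive, and $S_n$ is defined by $Q_{\gamma_n}=\beta_nI+(1-\beta_n)S_n$ with $\beta_n=(2-\gamma_nL)/4$. The proof of their strong convergence theorem uses $\sum\alpha_n=\infty$, although this is not among its stated hypotheses. Without that condition, (6) is a summable perturbation of an unregularized method. This raises the question of what can be guaranteed uniformly in the parameters, whether or not their sum diverges.

There is no uniform rate of convergence, as $T=(1-t)I$ with small $t$ shows. One can still count oscillations. For a sequence $y=(y_n)$, let $\mathcal N_\varepsilon(y)$ be the supremum of those $N$ for which there are a unit vector $e$ and indices $n_1\le m_1\le n_2\le\dots\le n_N\le m_N$ with

$$|\langle y_{m_j}-y_{n_j},e\rangle|\ge\varepsilon,\qquad j=1,\dots,N.\tag{7}$$

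Such bounds are known, even in norm, for ergodic averages of *linear* contractions; see Jones et al. [9] and Avigad and Rute [10]. In the nonlinear case, Kohlenbach [11] obtained a rate of metastability for Baillon's theorem. Körnlein [7] and Kohlenbach and Pinto [12] did so for (5) with $\sum\alpha_n=\infty$. A fluctuation bound is stronger information [13]: for every $e$ and every function $g$ with $g(n)\ge n$, the oscillation of $\langle y_n,e\rangle$ is below $\varepsilon$ on one of the first $\mathcal N_\varepsilon(y)+1$ intervals $[g^i(1),g^{i+1}(1)]$. For gradient methods, the theory of self-contracted curves [14–16] bounds the length of an orbit, but the bounds in those works grow at least exponentially with the dimension.

In this paper, prompted by [1, 8, 11], we prove the following dimension-free results.

1. For every orbit of a nonexpansive mapping, of diameter $\delta$, we have $\mathcal N_\varepsilon(\bar x)\le7\delta^2/\varepsilon^2$. The iterates of the GPA with steps at most $\bar\gamma<2/L$ satisfy a bound of the same order (Corollaries 8 and 9).
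2. For (5) with any nonincreasing $\alpha_n\in[0,1/2]$, the means satisfy a polynomial bound that is independent of $\{\alpha_n\}$. So do the iterates when $T$ is of gradient type (Theorem 12).
3. For (6), these bounds hold for the means when $\gamma_n$ is constant or $\sum\beta_n<\infty$. They hold for the iterates when $\gamma_n\equiv\gamma<2/L$ and $B_1,B_2$ are subdifferentials (Corollary 13).
4. The exponent $2$ in item 1 is optimal, and a measurement can have infinite $2$-variation (Theorem 15). This is the behavior of martingales in Lépingle's theorem [17].

To our knowledge, no dimension-free fluctuation bound was known for Baillon's theorem or for the GPA. For nonsummable parameters we locate the optimal exponent between $\pi/\arccos q$ and $1+\pi/\arccos q$, where $q$ is the contraction constant of $\Phi$. We do not determine it exactly.

## 2. Preliminaries

We write $\operatorname{Fix}(T)$ for the fixed point set of $T$, and we put $\widehat T=I-T$ and $t_+=\max\{t,0\}$. A mapping $B$ is $\kappa$-ism if $\langle Bx-By,x-y\rangle\ge\kappa\|Bx-By\|^2$ for all $x,y$. A mapping is $\kappa$-averaged if it equals $(1-\kappa)I+\kappa S$ with $S$ nonexpansive. The letter $c$ denotes positive constants that may change from line to line.

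**Proposition 1** (see [18]).

(i) *If $\phi$ is convex with $\ell$-Lipschitz gradient, then $\nabla\phi$ is $(1/\ell)$-ism.*

(ii) *$T$ is $\kappa$-averaged if and only if $\widehat T$ is $(1/2\kappa)$-ism. In that case*
$$\|Tx-Ty\|^2\le\|x-y\|^2-\tfrac{1-\kappa}{\kappa}\|\widehat Tx-\widehat Ty\|^2.$$

(iii) *For $0<\gamma\le2/L$, the mapping $Q_\gamma$ is $2/(4-\gamma L)$-averaged and $\operatorname{Fix}(Q_\gamma)=U$.*

(iv) *If $B$ is maximal monotone, then $I-J^B_\lambda$ is $1$-ism. If $B$ is a subdifferential, then $I-J_\lambda^B$ is the gradient of a convex function.*

A choice of indices $n_1\le m_1\le\dots\le n_N\le m_N$ will be called an *$N$-system*, and $d_j=y_{m_j}-y_{n_j}$ its increments. Put

$$W_N(y)=\sup\sum_{j=1}^N|\langle d_j,e\rangle|,$$

where the supremum is over all $N$-systems and all unit vectors $e$. This is a seminorm in $y$. Cesàro means are mixtures of monotone reindexings:

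$$\bar y_n=\int_0^1y_{\lceil un\rceil}\,du.\tag{8}$$

Hence $W_N(\bar y)\le W_N(y)$. The *$s$-variation* of a scalar sequence is the supremum of $(\sum_j|d_j|^s)^{1/s}$ over all systems.

**Lemma 2.** *Let $r\ge2$ and $M\ge0$.*

(i) *If $W_N(y)\le MN^{1-1/r}$ for all $N$, then $\mathcal N_\varepsilon(y)\le(M/\varepsilon)^r$.*

(ii) *If $\mathcal N_\varepsilon(y)\le(M/\varepsilon)^r$ for all $\varepsilon>0$, then $W_N(y)\le2MN^{1-1/r}$. Moreover, each $\langle y_n,e\rangle$ has finite $s$-variation for $s>r$, and $y$ converges weakly.*

(iii) *For a Hilbert–Schmidt operator $\mathcal K$ and any $N$-system,*
$$\sum_j\|\mathcal Kd_j\|\le\sqrt{\pi/2}\,\|\mathcal K\|_{HS}\,W_N(y).$$

*Proof.* Part (i) holds because (7) gives $N\varepsilon\le W_N(y)$.

In (ii), the $j$th largest of the numbers $|\langle d_i,e\rangle|$ is at most $Mj^{-1/r}$. Summing gives the first two assertions. The sequence is bounded and each measurement converges, which gives the third.

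For (iii), let $g$ be a standard Gaussian vector in the span of the $\mathcal Kd_j$. Then $\|\mathcal Kd_j\|=\sqrt{\pi/2}\,\mathbb E|\langle d_j,\mathcal K^*g\rangle|$ and $\mathbb E\|\mathcal K^*g\|\le\|\mathcal K\|_{HS}$. ∎

For a nonexpansive mapping $T$, define $\Delta_T\ge0$ by

$$\Delta_T(x,y)^2=\|x-y\|^2-\|Tx-Ty\|^2=2\langle\widehat Tx-\widehat Ty,x-y\rangle-\|\widehat Tx-\widehat Ty\|^2.\tag{9}$$

**Definition 3.** A nonexpansive mapping $T$ is *of gradient type at* $p\in\operatorname{Fix}(T)$, with constant $K$, if there is a real function $\Theta$ such that, for all $x,y$,

- (G1) $\|\widehat Tx-\widehat Ty\|\le K\Delta_T(x,y)$;
- (G2) $0\le\Theta(x)\le K\Delta_T(x,p)^2$;
- (G3) $\langle\widehat Tx,y-x\rangle\le\Theta(y)-\Theta(x)+K\Delta_T(x,p)\Delta_T(x,y)$.

**Lemma 4.** *The following mappings are of gradient type at $p$, with constants depending only on the numbers involved:*

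(i) *$I-\nabla\phi$, where $\phi$ is convex, $\nabla\phi(p)=0$, and $\nabla\phi$ is $\ell$-Lipschitz with $\ell<2$;*

(ii) *$T_2T_1$, where $T_1$ and $T_2$ are of gradient type at $p$;*

(iii) *$I-t\widehat T$, where $T$ is $\kappa$-averaged and of gradient type at $p$, and $0<t\kappa<1$.*

*Proof.* (i) Take $\Theta=\phi-\phi(p)$. By (9) and Proposition 1(i),
$$\Delta_T(x,y)^2\ge(2-\ell)\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle.$$
This gives (G1). It also gives (G2), since $\Theta(x)\le\langle\nabla\phi(x),x-p\rangle$. Convexity gives (G3).

(ii) For $T=T_2T_1$ we have $\widehat T=\widehat T_1+\widehat T_2T_1$ and
$$\Delta_T(x,y)^2=\Delta_{T_1}(x,y)^2+\Delta_{T_2}(T_1x,T_1y)^2.$$
Take $\Theta=\Theta_1+\Theta_2\circ T_1$. Then (G1) and (G2) are immediate. For (G3), write
$$\langle\widehat T_2T_1x,y-x\rangle=\langle\widehat T_2T_1x,T_1y-T_1x\rangle+\langle\widehat T_2T_1x,\widehat T_1y-\widehat T_1x\rangle.$$
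Apply (G3) for $T_2$ to the first term. By (G1), the second is at most $K_1K_2\Delta_T(x,p)\Delta_T(x,y)$.

(iii) By (9) and Proposition 1(ii), $\Delta_{I-t\widehat T}^2\ge t(1-t\kappa)\Delta_T^2$. Take $t\Theta$ as the new function. ∎

The next auxiliary estimate is a quasi-orthogonality inequality of the kind proved for Galerkin methods by Feischl [19] and by Feischl and Niederkofler [20]. We give a proof, based on the standard sector property of fractional differences, because we need an explicit exponent and the second term in the sum.

**Lemma 5.** *Let $\Phi$ be a $q$-contraction, $F=I-\Phi$, and $0<\nu<(2/\pi)\arccos q$. If $z_1,\dots,z_N$ satisfy*

$$\langle Fz_i,z_j-z_i\rangle\ge0\qquad(i<j),\tag{10}$$

*then*

$$\sum_{i<N}\big(\|z_{i+1}-z_i\|^2+\langle Fz_i,z_{i+1}-z_i\rangle\big)\le c(q,\nu)\,N^{1-\nu}\|Fz_N\|\max_i\|z_i-z_N\|.$$

*Proof.* Write $(1-\zeta)^\nu=1-\sum_{h\ge1}w_h\zeta^h$. Then $w_h>0$, $w_1=\nu$, and
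$$\sum_{h\ge j}w_h=\prod_{i<j}(1-\nu/i)\le j^{-\nu}.$$
Put $z_i=z_N$ for integers $i\notin[1,N]$, and let $u_i=z_i-z_N$ and $v_i=\Phi z_i-\Phi z_N$. For finitely supported sequences, define
$$\mathcal E(v,u)=\sum_{i\in\mathbb Z}\sum_{h\ge1}w_h\langle v_i,u_i-u_{i+h}\rangle.$$
Then $\mathcal E(u,u)=\frac12\sum_{i,h}w_h\|u_{i+h}-u_i\|^2$, so $\mathcal E(v,v)\le q^2\mathcal E(u,u)$.

The Fourier symbol of $\mathcal E$ is $(1-e^{\mathrm i\theta})^\nu$, whose argument is at most $\nu\pi/2$ in absolute value. Parseval's identity and the Cauchy–Schwarz inequality give
$$|\mathcal E(v,u)|\le\frac{\mathcal E(v,v)^{1/2}\mathcal E(u,u)^{1/2}}{\cos(\nu\pi/2)}\le\frac{q}{\cos(\nu\pi/2)}\,\mathcal E(u,u).$$
Since $q<\cos(\nu\pi/2)$, it follows that $\mathcal E(u-v,u)\ge c\sum_{i<N}\|z_{i+1}-z_i\|^2$.

On the other hand, $u_i-v_i=Fz_i-Fz_N$, so
$$\mathcal E(u-v,u)=-\sum_{i=1}^N\sum_{h\ge1}w_h\langle Fz_i,z_{i+h}-z_i\rangle-\Big\langle Fz_N,\sum_{j=1}^Nu_j\sum_{h\ge j}w_h\Big\rangle.$$
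By (10), the double sum is at least $\nu\sum_{i<N}\langle Fz_i,z_{i+1}-z_i\rangle$. The last term has absolute value at most $\|Fz_N\|\max_j\|u_j\|\,N^{1-\nu}/(1-\nu)$. Combining these estimates proves the lemma. ∎

## 3. Main Results

Let $H$ be a real Hilbert space, $T:H\to H$ a nonexpansive mapping, $p\in\operatorname{Fix}(T)$, and $\Phi:H\to H$ a $q$-contraction with $0\le q<1$. Put
$$\eta=1-q,\qquad F=I-\Phi,\qquad G=T-\Phi,\qquad T_\alpha=(1-\alpha)T+\alpha\Phi=T-\alpha G.$$
Then $T_\alpha$ is $(1-\eta\alpha)$-Lipschitz and $G$ is $2$-Lipschitz. We study (5) with summable errors $\zeta_n$:

$$x_{n+1}=T_{\alpha_n}x_n+\zeta_n,\qquad 0\le\alpha_n\le\tfrac12.\tag{11}$$

Let $R>0$ be any number with

$$R\ge\max\Big\{\|x_1-p\|,\frac{\|\Phi p-p\|}{\eta}\Big\}+\sum_n\|\zeta_n\|.\tag{12}$$

Since $\|T_\alpha x-p\|\le(1-\eta\alpha)\|x-p\|+\alpha\|\Phi p-p\|$, induction gives $\|x_n-p\|\le R$. On the ball of radius $R$ about $p$, both $\|Fx\|$ and $\|Gx\|$ are at most $2R$.

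### 3.1. A Quantitative Form of Opial's Lemma

Opial's argument [21] deduces weak convergence from the convergence of the distances to cluster points. We replace the cluster points by later terms of the sequence itself.

**Theorem 6.** *Let $y=(y_n)_{n\ge1}$ be a finite or infinite sequence in $H$, let $v_n\ge0$, and put*
$$\psi_k(n)=\|y_n-y_k\|^2+v_n+v_k.$$
*Suppose that $\psi_k(n)\le\delta^2$ for all $n,k$, and that*

$$\sum_{n<k}\big(\psi_k(n+1)-\psi_k(n)\big)_+\le P\quad\text{for every }k.\tag{13}$$

*Then $W_N(y)^2\le(3\delta^2+4P)N$ for every $N$.*

*Proof.* Since $0\le\psi_k\le\delta^2$, the total variation of $\psi_k$ on $[1,k]$ is at most $2P+\delta^2$. Fix an $N$-system. Expanding the squares gives
$$2\langle d_i,d_j\rangle=\big[\psi_{n_j}(m_i)-\psi_{n_j}(n_i)\big]-\big[\psi_{m_j}(m_i)-\psi_{m_j}(n_i)\big].$$
For fixed $j$, the intervals $[n_i,m_i]$ with $i<j$ do not overlap and lie in $[1,n_j]$. Therefore
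$$2\sum_{i<j}|\langle d_i,d_j\rangle|\le2(2P+\delta^2).$$
Also $\|d_j\|\le\delta$. Hence, for every choice of signs,
$$\Big\|\sum_j\pm d_j\Big\|^2\le N\delta^2+2N(2P+\delta^2).$$
Choose the signs to be those of $\langle d_j,e\rangle$. ∎

**Corollary 7.** *Let $(x_n)_{n\ge1}$ be a finite or infinite sequence of diameter at most $\delta$. Suppose that $x_{n+1}=Tx_n+b_n$, where $T$ is nonexpansive on a set containing the sequence and $\sum\|b_n\|\le E$.*

(i) *We have $W_N(\bar x)^2\le(7\delta^2+16\delta E)N$.*

(ii) *If $k\|x_k-Tx_k\|\le Y$ for all $k$, then $W_N(x)^2\le\big(3\delta^2+8\delta(Y+E)\big)N$.*

*Proof.* (i) Nonexpansiveness gives
$$\|x_{n+1}-x_{m+1}\|^2-\|x_n-x_m\|^2\le2\delta(\|b_n\|+\|b_m\|).$$
As in Baillon's proof [4], we average this inequality. Let $g_k(n)=\frac1k\sum_{m\le k}\|x_n-x_m\|^2$. For $n<k$,
$$\begin{aligned}k\big(g_k(n+1)-g_k(n)\big)&=\sum_{m<k}\big(\|x_{n+1}-x_{m+1}\|^2-\|x_n-x_m\|^2\big)+\|x_{n+1}-x_1\|^2-\|x_n-x_k\|^2\\&\le2k\delta\|b_n\|+2\delta E+\delta^2.\end{aligned}$$
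So the positive increments of $g_k$ on $[1,k]$ sum to at most $P=\delta^2+4\delta E$. By (8), the same is true of its Cesàro means. These means are
$$\frac1n\sum_{i\le n}g_k(i)=\|\bar x_n-\bar x_k\|^2+v_n+v_k,\qquad v_n=\frac1n\sum_{i\le n}\|x_i-\bar x_n\|^2,$$
and they are at most $\delta^2$. Apply Theorem 6.

(ii) For $n<k$ we have $\|x_{n+1}-x_k\|\le\|x_n-x_k\|+Y/k+\|b_n\|$. Thus (13) holds with $v_n=0$ and $P=2\delta(Y+E)$. ∎

Taking $E=0$ in part (i) and using Lemma 2, we obtain a uniform form of Baillon's theorem.

**Corollary 8.** *If an orbit $x_{n+1}=Tx_n$ of a nonexpansive mapping has finite diameter $\delta$, then*
$$\mathcal N_\varepsilon(\bar x)\le7\delta^2/\varepsilon^2\qquad(\varepsilon>0).$$

**Corollary 9.** *Let $p\in U$ and $x_1\in C$. Let $(x_n)$ be generated by the GPA (2) with arbitrary step sizes $0<\gamma_n\le\bar\gamma<2/L$. Then*
$$\mathcal N_\varepsilon(x)\le\frac{32\,\|x_1-p\|^2}{(2-\bar\gamma L)\,\varepsilon^2}\qquad(\varepsilon>0).$$

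*Proof.* Put $R=\|x_1-p\|$. Proposition 1(ii) and (iii) give $\|x_n-p\|\le R$ and
$$\sum_n\|x_{n+1}-x_n\|^2\le P:=\frac{2R^2}{2-\bar\gamma L}.$$
For $w\in C$, the projection inequality, convexity, and the descent lemma give
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-2\gamma_n\big(f(x_{n+1})-f(w)\big)+(\gamma_nL-1)\|x_{n+1}-x_n\|^2.$$
The choice $w=x_n$ shows that $f(x_n)$ is nonincreasing. The choice $w=x_k$ with $k>n$ then gives (13) with $v_n=0$. Apply Theorem 6 with $\delta=2R$. ∎

### 3.2. An Implicit Iteration Method

When $\sum\alpha_n=\infty$, Corollary 7 can only be used on pieces of the orbit. We control the sizes of these pieces through the implicit method. For $\alpha\in(0,1/2]$, let $z(\alpha)$ be the fixed point of $T_\alpha$, and put $z(0)=p$. Then $\|z(\alpha)-p\|\le R$, and $z=z(\alpha)$ satisfies

$$\widehat Tz=-\frac{\alpha}{1-\alpha}Fz,\qquad Gz=\frac{Fz}{1-\alpha}.\tag{14}$$

Suppose that $\{\alpha_n\}$ is nonincreasing. Put $s_1=1$, and let $s_{k+1}$ be the least $s$ with $\sum_{s_k\le n<s}\alpha_n\ge1$. If there is no such $s$, put $s_{k+1}=\infty$ and $\alpha_\infty=0$, and stop. Define the *blocks* $I_k$ and their associated quantities by
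$$I_k=[s_k,s_{k+1}),\qquad z_k=z(\alpha_{s_k}),\qquad\omega_k=\sup_{n\in I_k}\|x_n-z_k\|.$$
On each block $\sum\alpha_n\le2$, and $\omega_k\le2R$.

**Theorem 10.** *Let $\{\alpha_n\}$ be nonincreasing and $r>1+\pi/\arccos q$. There is $c=c(q,r)$ such that*

$$W_N\big((z_k)\big)\le cRN^{1-1/(r-1)},\qquad\sum_k\omega_k^{r-1}\le cR^{r-1}.\tag{15}$$

*Proof.* *Step 1. The increments of the implicit sequence.*

Let $\alpha>\alpha'\ge0$, and put $z=z(\alpha)$, $z'=z(\alpha')$, $t=\alpha/(1-\alpha)$, and $t'=\alpha'/(1-\alpha')$. Both $\widehat T$ and $F$ are monotone, so (14) gives
$$(t-t')\langle Fz,z'-z\rangle\ge t'\langle Fz'-Fz,z'-z\rangle\ge0.$$
Thus every subsequence of $(z_k)$, with repetitions allowed, satisfies (10). For $i\le j$, put
$$\sigma(i,j)^2=\|z_j-z_i\|^2+\langle Fz_i,z_j-z_i\rangle,\qquad\sigma_k=\sigma(k,k+1).$$
Fix $\nu$ with $2/(r-1)<\nu<(2/\pi)\arccos q$. Lemma 5, applied to the $2N$ points of an $N$-system, gives
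$$\sum_{j}\sigma(n_j,m_j)^2\le cR^2N^{1-\nu}.$$
The Cauchy–Schwarz inequality yields the first bound in (15). Moreover, the $N$th largest $\sigma_k$ is at most $cRN^{-\nu/2}$. Hence

$$\sum_k\sigma_k^{r-1}\le cR^{r-1}.\tag{16}$$

*Step 2. One iteration within a block.*

Fix $k$, and write $a=\alpha_{s_k}$, $b=\alpha_{s_{k+1}}$, $z=z_k$, $z'=z_{k+1}$, and $\sigma=\sigma_k$. For $s_k\le n\le s_{k+1}$, define $\theta_n\in[0,1]$ by $\alpha_n=\theta_na+(1-\theta_n)b$, with $\theta_n=1$ if $a=b$. The sequence $\theta_n$ is nonincreasing. Put
$$w_n=\theta_nz+(1-\theta_n)z',\qquad\rho_n=\|x_n-w_n\|.$$
Then $\rho_{s_k}=\|x_{s_k}-z_k\|$, and likewise at the right endpoint.

Drop the index $n$. We have
$$T_\alpha x-w=\theta(T_ax-z)+(1-\theta)(T_bx-z'),$$
and the two vectors in parentheses differ by $z'-z-(a-b)Gx$. Apply the identity
$$\|\theta u+(1-\theta)v\|^2=\theta\|u\|^2+(1-\theta)\|v\|^2-\theta(1-\theta)\|u-v\|^2$$
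to this combination and to $x-w$. This gives
$$\|T_\alpha x-w\|^2\le\rho^2-\eta\big[\theta a\|x-z\|^2+(1-\theta)b\|x-z'\|^2\big]+2\theta(1-\theta)(a-b)\langle Gx,z'-z\rangle.$$

Since $\|z-z'\|\le\sigma$, the bracket is at least $\alpha(\rho^2/2-\sigma^2)$. By (14),
$$\langle Gx,z'-z\rangle\le2\sigma^2+2(\rho+\sigma)\sigma.$$
Also $\theta(1-\theta)(a-b)\le\alpha$. Using $4\rho\sigma\le\eta\rho^2/4+16\sigma^2/\eta$, we arrive at

$$\|T_\alpha x-w\|^2\le\Big(1-\frac{\eta\alpha}4\Big)\rho^2+\frac{\eta\alpha}4\,(c_0\sigma)^2,\qquad c_0=\frac{10}\eta.\tag{17}$$

*Step 3. Summation over the blocks.*

By (17) and Minkowski's inequality in $\mathbb R^2$,
$$(\rho_{n+1}-c_0\sigma)_+\le e^{-\eta\alpha_n/8}(\rho_n-c_0\sigma)_++(\theta_n-\theta_{n+1})\sigma+\|\zeta_n\|.$$
Let $E_k=\sum_{n\in I_k}\|\zeta_n\|$. Iterating over the block gives
$$\omega_k\le\rho_{s_k}+(c_0+2)\sigma_k+E_k.$$
If the block is finite, it also gives
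$$\rho_{s_{k+1}}\le e^{-\eta/8}\rho_{s_k}+(c_0+1)\sigma_k+E_k.$$
We have $\rho_1\le2R$ and $\sum E_k\le R$. The second bound in (15) now follows from (16) and Young's convolution inequality. ∎

### 3.3. An Explicit Iteration Method

For mappings of gradient type, the residual hypothesis of Corollary 7(ii) holds on every block. The proof is a discrete weighted energy estimate in the manner of Brézis [22].

**Lemma 11.** *Let $T$ be of gradient type at $p$ with constant $K$. In (11), let $\zeta_n=0$ and let $\{\alpha_n\}$ be nonincreasing. If $\sum_{n\le k}\alpha_n\le2$, then $k\|x_k-Tx_k\|\le c(K)R$.*

*Proof.* By scaling, assume $R=1$. Put
$$a_n=\|x_{n+1}-x_n\|\le2,\qquad e_n=\Delta_T(x_n,p),\q\qquad D_n=\Delta_T(x_{n+1},x_n),$$
and
$$X=\sum_{n<k}na_n^2,\qquad Y=\max_{n\le k}na_n,\qquad Z=\sum_{n<k}n^2D_n^2.$$
From $\|x_{n+1}-p\|^2\le\|x_n-p\|^2-e_n^2+4\alpha_n$ we get $\sum_{n\le k}e_n^2\le9$.

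Convexity of the squared norm gives $\|T_\alpha x-T_\alpha y\|^2\le\|x-y\|^2-\frac12\Delta_T(x,y)^2$ for $\alpha\le1/2$. Since
$$x_{n+2}-x_{n+1}=T_{\alpha_{n+1}}x_{n+1}-T_{\alpha_{n+1}}x_n+(\alpha_n-\alpha_{n+1})Gx_n,$$
we obtain

$$a_{n+1}^2\le a_n^2-\tfrac12D_n^2+4(\alpha_n-\alpha_{n+1})a_{n+1}.\tag{18}$$

Summing gives $\sum D_n^2\le16$. Now multiply (18) by $n^2$, sum over $n<m\le k$, and use $\sum_{n<k}n(\alpha_n-\alpha_{n+1})\le2$. We find
$$(m-1)^2a_m^2+\tfrac12\sum_{n<m}n^2D_n^2\le2X+8Y.$$
Consequently,

$$Y^2+Z\le c(1+X).\tag{19}$$

Next, $x_{n+1}-x_n=-\widehat Tx_n-\alpha_nGx_n$. Hence (9), (G1), and (G3) give
$$\begin{aligned}a_n^2&\le\langle\widehat Tx_{n+1},x_n-x_{n+1}\rangle+\langle\widehat Tx_{n+1}-\widehat Tx_n,x_{n+1}-x_n\rangle+2\alpha_na_n\\&\le\Theta(x_n)-\Theta(x_{n+1})+Ke_{n+1}D_n+\tfrac12(1+K^2)D_n^2+2\alpha_na_n.\end{aligned}$$
Multiply by $n$ and sum over $n<k$. By (G2), the terms involving $\Theta$ contribute at most $\sum_{n<k}\Theta(x_n)\le9K$. By the Cauchy–Schwarz inequality, the next two terms contribute at most $c\sqrt Z$. The last contributes at most $4Y$.

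Together with (19), this gives $X\le c\sqrt{1+X}$. So $X$ and $Y$ are bounded in terms of $K$. Finally, $k\|\widehat Tx_k\|\le Y+2k\alpha_k\le Y+4$. ∎

**Theorem 12.** *Let $(x_n)$ be generated by (11), and let $R$ satisfy (12). Put $\Lambda=\sum\alpha_n\in[0,\infty]$, and let $r>1+\pi/\arccos q$. The following hold for every $\varepsilon>0$.*

(i) *If $\Lambda<\infty$, then $\mathcal N_\varepsilon(\bar x)\le64(1+\Lambda)(R/\varepsilon)^2$.*

(ii) *If $\{\alpha_n\}$ is nonincreasing, then $\mathcal N_\varepsilon(\bar x)\le c(q,r)(R/\varepsilon)^r$.*

(iii) *If $\{\alpha_n\}$ is nonincreasing, $\zeta_n=0$, and $T$ is of gradient type at $p$ with constant $K$, then*
$$\mathcal N_\varepsilon(x)\le\min\big\{c(K)(1+\Lambda)(R/\varepsilon)^2,\ c(q,r,K)(R/\varepsilon)^r\big\}.$$

*Proof.* By scaling, assume $R=1$. We may also assume $\varepsilon\le2$, since otherwise there are no fluctuations. We have $x_{n+1}=Tx_n+b_n$ with $\|b_n\|\le2\alpha_n+\|\zeta_n\|$. Part (i) follows from Corollary 7(i) with $\delta=2$ and $E=2\Lambda+1$.

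*Step 1. Estimates on one block.*

Reindex the block $I_k$ so that it starts at $1$, and call the resulting sequence $x^{(k)}$. Corollary 7(i), with $\delta=2\omega_k\le4$ and $E=4$, gives

$$W_M\big(\overline{x^{(k)}}\big)\le c\sqrt{\omega_kM}\qquad(M\ge1).\tag{20}$$

Under the hypotheses of (iii), Lemma 11 applies to $x^{(k)}$. Corollary 7(ii) then gives

$$W_M\big(x^{(k)}\big)\le c(K)\sqrt{\omega_kM}.\tag{21}$$

*Step 2. Decomposition of the orbit.*

We separate the variation between blocks from the variation within blocks, as is customary for ergodic averages [9]. Let
$$\mathcal A=\{k:\omega_k>\varepsilon/4\},\qquad\Sigma=\sum_{k\in\mathcal A}\omega_k.$$
By Theorem 10, $\mathcal A$ is finite and

$$\Sigma\le c\,\varepsilon^{2-r}.\tag{22}$$

Define $y_n=z_k$ for $n\in I_k$. Let $g^k_n=x_n-z_k$ on $I_k$ and $g_n^k=0$ elsewhere. The sequence $x-y-\sum_{k\in\mathcal A}g^k$ is bounded in norm by $\varepsilon/4$, and so are its means. Thus, if $\mathcal N_\varepsilon(\bar x)\ge N$,

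$$\frac{N\varepsilon}2\le W_N(\bar y)+W_N\Big(\sum_{k\in\mathcal A}\overline{g^k}\Big).\tag{23}$$

By (15), the first term on the right is at most $cN^{1-1/(r-1)}$.

*Step 3. Proof of (ii).*

The sequence $\overline{g^k}$ vanishes before $I_k$. After $I_k$, it equals a fixed vector divided by $n$ and has norm at most $\omega_k$. This tail, extended by zero, has total variation at most $2\omega_k$.

On $I_k$, the sequence $\overline{g^k}$ is the product of $\overline{x^{(k)}}-z_k$ and the nondecreasing factor $(n-s_k+1)/n\in[0,1]$. By (20), any $M_k$ increments contained in $I_k$ therefore contribute at most $c\sqrt{\omega_kM_k}+\omega_k$. At most two further increments of an $N$-system have an endpoint in $I_k$, and each such endpoint contributes at most $\omega_k$.

Since $\sum M_k\le N$, the Cauchy–Schwarz inequality turns (23) into
$$N\varepsilon\le c\big(N^{1-1/(r-1)}+\sqrt{N\Sigma}+\Sigma\big).$$
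By (22), it follows that
$$N\le c\big(\varepsilon^{1-r}+\Sigma\varepsilon^{-2}+\Sigma\varepsilon^{-1}\big)\le c\,\varepsilon^{-r}.$$

*Step 4. Proof of (iii).*

Repeat Steps 2 and 3 without taking means, using (21) in place of (20). There are now no tails, and we obtain the bound with exponent $r$.

If $\Lambda<\infty$, there are at most $1+\Lambda$ blocks. By (21), the increments contained in single blocks contribute at most $c(K)\sqrt{(1+\Lambda)N}$ to $W_N(x)$. There are at most $\min\{N,\Lambda\}$ other increments, each of norm at most $2$. Lemma 2(i) gives the bound with exponent $2$. ∎

We now return to the scheme (6). Let $V:H_1\to H_1$ be $l$-Lipschitz, and let $D$ be bounded and linear with $\langle Dx,x\rangle\ge\bar\varsigma\|x\|^2$. Let $L,\lambda,\xi,\varsigma>0$, and assume that
$$\xi\|A\|^2\le1,\qquad0<\mu<\frac{2\bar\varsigma}{\|D\|^2},\qquad\varsigma l<\tau:=\mu\Big(\bar\varsigma-\frac{\mu\|D\|^2}2\Big).$$

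**Corollary 13.** *Let $p\in\Omega=U\cap\Gamma$, and let $(x_n)$ be generated by (6) with $\alpha_n\in[0,1/2]$. Put*
$$q=1-\tau+\varsigma l,\qquad R_0=\max\Big\{\|x_1-p\|,\frac{\|\varsigma Vp-\mu Dp\|}{\tau-\varsigma l}\Big\}.$$

(i) *If $\gamma_n\equiv\gamma\in(0,2/L]$, then statements (i) and (ii) of Theorem 12 hold with $R=R_0$.*

(ii) *If $\gamma_n\in(0,2/L)$ and $\sum\beta_n<\infty$, they hold with $R=R_0(1+12\sum\beta_n)$.*

(iii) *If $\gamma_n\equiv\gamma\in(0,2/L)$, $\{\alpha_n\}$ is nonincreasing, and $B_1,B_2$ are subdifferentials, then the conclusion of Theorem 12(iii) holds with $R=R_0$ and with $K$ depending only on $\gamma L$.*

*Proof.* (i) By Proposition 1, $J$ and $S=S_n$ are nonexpansive, and both fix $p$. The scheme is (5) with
$$T=SJ,\qquad\Phi=\varsigma VJ+(I-\mu D)SJ.$$
Since $\|I-\mu D\|^2\le1-2\tau$, the mapping $\Phi$ is a $q$-contraction. Also $\Phi p-p=\varsigma Vp-\mu Dp$.

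(ii) The description in (i) applies to each step, so $\|u_n-p\|\le\|x_n-p\|\le R_0$. Let $Q=Q_{2/L}$. The point $Qu$ is also the projection onto $C$ of
$$(1-2\beta_n)\big(u-\tfrac2L\nabla f(u)\big)+2\beta_nQu=u-\gamma_n\nabla f(u)-2\beta_n(u-Qu).$$
Hence $\|Q_{\gamma_n}u-Qu\|\le2\beta_n\|u-Qu\|$, and
$$\|S_nu-Qu\|\le\frac{3\beta_n}{1-\beta_n}\|u-Qu\|\le12\beta_n\|u-p\|.$$
Thus (6) is (11) with $S=Q$ and $\|\zeta_n\|\le12\beta_nR_0$.

(iii) Both factors of $J$ are covered by Lemma 4(i), with $\ell=1$. Moreover, $Q_\gamma=T_2T_1$, where
$$T_1x=x-\gamma\big(\nabla f(x)-\nabla f(p)\big),\qquad T_2x=P_C\big(x-\gamma\nabla f(p)\big).$$
These mappings fix $p$ and are covered by Lemma 4(i), with $\ell=\gamma L$ and $\ell=1$, respectively. Finally, $S=I-t\widehat Q_\gamma$ with $t=4/(2+\gamma L)$, and
$$t\cdot\frac2{4-\gamma L}=\frac8{8+\gamma L(2-\gamma L)}<1.$$
By Lemma 4(ii) and (iii), $SJ$ is of gradient type at $p$. ∎

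Lemma 2 also converts these results into norm estimates.

**Corollary 14.** *Suppose that $r\ge2$ and $\mathcal N_\varepsilon(y)\le(M/\varepsilon)^r$ for all $\varepsilon>0$. For a Hilbert–Schmidt operator $\mathcal K$, any system contains at most $(3\|\mathcal K\|_{HS}M/\varepsilon)^r$ increments with $\|\mathcal Kd_j\|\ge\varepsilon$. In particular, under the hypotheses of Corollary 9, the GPA in $\mathbb R^d$ makes at most*
$$\frac{288\,d\,\|x_1-p\|^2}{(2-\bar\gamma L)\,\varepsilon^2}$$
*jumps of size $\varepsilon$ in norm.*

### 3.4. Sharpness

By a *gradient orbit* we mean a sequence $x_{n+1}=x_n-\nabla f(x_n)$, where $f$ is convex, has a $1$-Lipschitz gradient, and has a minimizer $p$. Corollaries 8 and 9 and Theorem 12 all apply to such orbits.

**Theorem 15.**

(i) *For each $N\ge2$ there is a gradient orbit with $\|x_1-p\|\le3$ such that both $\mathcal N_\varepsilon(x)$ and $\mathcal N_\varepsilon(\bar x)$ are at least $N-1$ for $\varepsilon=1/(2\sqrt N)$.*

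(ii) *There are a gradient orbit in $\ell^2$ and a vector $e$ such that both $\langle x_n,e\rangle$ and $\langle\bar x_n,e\rangle$ have infinite $2$-variation.*

(iii) *For each $N\ge2$ there is a gradient orbit in $\mathbb R^{2N}$, with $\|x_1-p\|\le2$, that makes $N-1$ jumps of size at least $1$ in norm.*

(iv) *Neither Theorem 12(ii) nor the second bound in Theorem 12(iii) holds with an exponent $r<\pi/\arccos q$.*

*Proof.* Call $y_1,\dots,y_N\in\mathbb R^m$ *self-contracted* if $\|y_{j+1}-y_k\|\le\|y_j-y_k\|$ for $j<k$. Steps 1–3 construct a gradient orbit in $\mathbb R^{m+N}$, with $x_1=y_1$ and $p=y_N$, whose iterates and means pass arbitrarily close to $y_1,\dots,y_N$ in this order. The slow motion through new dimensions is in the spirit of [2], and Step 2 is Moreau's catching-up approximation [23].

*Step 1. Interpolation by semicircles.*

Choose orthonormal vectors $b_1,\dots,b_{N-1}$ orthogonal to $\mathbb R^m$. Put $o_j=(y_j+y_{j+1})/2$ and $u_j=(y_{j+1}-y_j)/2$, and define
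$$y(j+t)=o_j-\cos(\pi t)\,u_j+\sin(\pi t)\,\|u_j\|b_j,\qquad0\le t\le1.$$
With $y'$ denoting the left derivative, we claim that

$$\langle y'(t),y(s)-y(t)\rangle\ge0\qquad(1<t\le s\le N).\tag{24}$$

Let $t\in(j,j+1]$. If $s\le j+1$, the inner product equals $\pi\|u_j\|^2\sin(\pi(s-t))$. Otherwise it equals $\pi\sin(\pi(t-j))\langle u_j,y(s)-o_j\rangle$. Self-contractedness says that $\langle u_j,y_k-o_j\rangle\ge0$ for $k>j$. The component of $y(s)$ in $\mathbb R^m$ is a convex combination of these $y_k$, so (24) follows.

*Step 2. Approximation by nested projections.*

Let $h$ be the reciprocal of a large integer. For $t_i=1+ih\le N$, put $C_i=\operatorname{conv}\{y(s):t_i\le s\le N\}$. These compact convex sets decrease. Define $w_0=y_1$ and $w_i=P_{C_i}w_{i-1}$. By (24),
$$y(t_i)=P_{C_i}\big(y(t_i)-hy'(t_i)\big),$$
and the point being projected is within $ch^2$ of $y(t_{i-1})$. Hence $\|w_i-y(t_i)\|\le cih^2\le cNh$, where $c$ does not depend on $h$.

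*Step 3. Approximation by a gradient orbit.*

Fix $\delta>0$. We choose weights $\kappa_j\in(0,2^{-j}]$ successively, and put
$$f_i=\frac12\sum_{j=1}^i\kappa_j\operatorname{dist}(\cdot,C_j)^2.$$
Suppose that the orbit of $I-\nabla f_{i-1}$ from $y_1$, and its means, are at distance less than $\delta$ from $w_0,\dots,w_{i-1}$ at certain increasing times. These finitely many strict inequalities persist for $f_i$ if $\kappa_i$ is small.

On the segment $[w_{i-1},w_i]\subset C_{i-1}$, we have $\nabla f_i(x)=\kappa_i(x-w_i)$. So the orbit of $I-\nabla f_i$ starting at $w_{i-1}$ converges to $w_i$. By nonexpansiveness, the orbit starting at $y_1$ satisfies $\limsup\|x_n-w_i\|<\delta$, and so do its means. This completes the induction. The last function $f_i$ has a $1$-Lipschitz gradient and is minimized at $y_N$.

*Step 4. Proof of (i)–(iii).*

An orthonormal sequence $e_1,\dots,e_N$ is self-contracted, which proves (iii). Next, add a further orthonormal vector $e_0$ and put
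$$y_k=k^{-1/2}\big(e_1+\dots+e_k+\tfrac13(-1)^ke_0\big).$$
For $j\le k$,
$$\|y_j-y_k\|^2=2-2\sqrt{j/k}+\frac19\Big(\frac1j+\frac1k-\frac{2(-1)^{j+k}}{\sqrt{jk}}\Big).$$
This is nonincreasing in $j$, because $\sqrt{j+1}-\sqrt j\ge2/(9\sqrt j)$. Also $\|y_1-y_N\|\le3$ and
$$|\langle y_{k+1}-y_k,e_0\rangle|\ge\tfrac23(k+1)^{-1/2}.$$
This proves (i). It also gives examples in which the squared $2$-variations of $\langle x_n,e_0\rangle$ and $\langle\bar x_n,e_0\rangle$ are at least $c\log N$.

For (ii), take such examples with $\log N_i\ge i^4$. Translate their minimizers to $0$, shrink the $i$th example by the factor $1/i$, and form the orthogonal direct sum. The result is a gradient orbit in $\ell^2$. The $2$-variations of $\langle x_n,e\rangle$ and $\langle\bar x_n,e\rangle$ are suprema of continuous seminorms in $e$, and both are unbounded on the unit ball. By the Banach–Steinhaus theorem, both are infinite on a residual set of vectors $e$.

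*Step 5. Proof of (iv).*

For $q=0$, use (i). Otherwise, choose $\nu\in(0,1)$ with $q':=\cos(\nu\pi/2)<q$, and let $m(\theta)=(1-e^{\mathrm i\theta})^{1-\nu}$. Regard the complex space $H_0=L^2((-\pi,\pi),|m|\,d\theta)$ as a real Hilbert space. Let $F_0$ be multiplication by $\sin(\nu\pi/2)\,m/|m|$. Since $|\arg m|\le(1-\nu)\pi/2$, we have $\|I-F_0\|\le q'$.

Put $z_j=\sum_{h=1}^je^{-\mathrm ih\theta}$, with $z_0=0$. The function $m$ has no negative Fourier frequencies, so
$$\langle F_0z_j,z_k-z_j\rangle=0\qquad(k>j).$$
Furthermore,
$$\|z_k-z_j\|^2=\int_{-\pi}^\pi\frac{\sin^2((k-j)\theta/2)}{\sin^2(\theta/2)}\,|m(\theta)|\,d\theta$$
lies between two positive multiples of $|k-j|^\nu$. Therefore $\chi(z)=\operatorname{dist}(z,\{z_j:j\text{ even}\})$ vanishes at $z_j$ for even $j$ and is at least some $c_\nu>0$ for odd $j$.

On $H_0\oplus\mathbb R$, define the $q$-contraction
$$\Phi(z,t)=\big(z-F_0z,\ \kappa\chi(z)\big),\qquad\kappa=\sqrt{q^2-q'^2}.$$
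For $1\le j\le N$, let $C_j=\operatorname{conv}\{z_j,\dots,z_N\}\times\mathbb R$ and $w_j=(z_j,\kappa\chi(z_j))$. Then $w_j-\Phi w_j=(F_0z_j,0)$, so $w_j=P_{C_j}\Phi w_j$.

With weights $\kappa_i\in(0,2^{-i}]$, the mapping
$$T^{(j)}=I-\sum_{i\le j}\kappa_i(I-P_{C_i})$$
has fixed point set $C_j$. By Lemma 4(i), it is of gradient type with an absolute constant. For $\alpha_n=1/(n+1)$, the iteration (5) converges in norm to the unique fixed point of $P_{\operatorname{Fix}(T)}\Phi$ [24]. For $T=T^{(j)}$, this point is $w_j$.

Choose the weights successively small, as in Step 3. Then the iterates for $T^{(N)}$ starting at $0$, and their means, pass close to each of $w_1,\dots,w_N$ in turn. Their last coordinates make $N-1$ jumps of size at least $\kappa c_\nu/2$. With $p=w_N$, we can take $R\le cN^{\nu/2}$. A bound with exponent $r$ therefore forces $r\ge2/\nu$. Let $\nu$ decrease to $(2/\pi)\arccos q$. ∎

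**Remark 16.** For general monotone inclusions, the iterates themselves satisfy no uniform bound. In (6), take $H_1=\mathbb C$, $B_1x=\mathrm itx$, $\lambda=1$, $B_2=0$, $f=0$, $C=H_1$, and $\alpha_n=0$. Then $x_{n+1}=(1+\mathrm it)^{-1}x_n$. For small $t>0$, this sequence makes on the order of $1/t$ turns before its modulus is halved.

**Remark 17.** In Theorem 12(ii), monotonicity cannot be replaced by a bound on $\sum|\alpha_{n+1}-\alpha_n|$. On $\mathbb R$, take $Tx=(1-t)x$, $\Phi\equiv1$, and $x_1=0$. Let $\alpha_n$ alternate $M$ times between $t$ and $0$ on sufficiently long intervals. The means then alternate between neighborhoods of $1/(2-t)$ and $0$. The total variation of $\{\alpha_n\}$ is at most $2Mt$, which can be made arbitrarily small.

## References

[1] H.-K. Xu, "Averaged mappings and the gradient-projection algorithm," *Journal of Optimization Theory and Applications*, vol. 150, pp. 360–378, 2011.

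[2] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[3] C. Byrne, Y. Censor, A. Gibali, and S. Reich, "The split common null point problem," *Journal of Nonlinear and Convex Analysis*, vol. 13, pp. 759–775, 2012.

[4] J.-B. Baillon, "Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert," *Comptes Rendus de l'Académie des Sciences, Série A*, vol. 280, pp. 1511–1514, 1975.

[5] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, North-Holland, Amsterdam, 2001.

[6] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

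[7] D. Körnlein, "Quantitative strong convergence for the hybrid steepest descent method," arXiv:1610.00517, 2016.

[8] J. Deepho and P. Kumam, "The hybrid steepest descent method for split variational inclusion and constrained convex minimization problems," *Abstract and Applied Analysis*, vol. 2014, 2014.

[9] R. L. Jones, I. V. Ostrovskii, and J. M. Rosenblatt, "Square functions in ergodic theory," *Ergodic Theory and Dynamical Systems*, vol. 16, pp. 267–305, 1996.

[10] J. Avigad and J. Rute, "Oscillation and the mean ergodic theorem for uniformly convex Banach spaces," *Ergodic Theory and Dynamical Systems*, vol. 35, pp. 1009–1027, 2015.

[11] U. Kohlenbach, "A uniform quantitative form of sequential weak compactness and Baillon's nonlinear ergodic theorem," *Communications in Contemporary Mathematics*, vol. 14, 2012.

[12] U. Kohlenbach and P. Pinto, "Quantitative translations for viscosity approximation methods in hyperbolic spaces," arXiv:2102.03981, 2021.

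[13] U. Kohlenbach and P. Safarik, "Fluctuations, effective learnability and metastability in analysis," *Annals of Pure and Applied Logic*, vol. 165, pp. 266–304, 2014.

[14] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, pp. 211–227, 1991.

[15] A. Daniilidis, O. Ley, and S. Sabourau, "Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions," *Journal de Mathématiques Pures et Appliquées*, vol. 94, pp. 183–199, 2010.

[16] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *Journal of Machine Learning Research*, vol. 22, 2021.

[17] D. Lépingle, "La variation d'ordre p des semi-martingales," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, vol. 36, pp. 295–316, 1976.

[18] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2nd edition, 2017.

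[19] M. Feischl, "Inf-sup stability implies quasi-orthogonality," *Mathematics of Computation*, vol. 91, pp. 2059–2094, 2022.

[20] M. Feischl and D. Niederkofler, "Quasi-orthogonality is a geometric property," arXiv:2611.25919, 2026.

[21] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[22] H. Brézis, "Propriétés régularisantes de certains semi-groupes non linéaires," *Israel Journal of Mathematics*, vol. 9, pp. 513–534, 1971.

[23] J. J. Moreau, "Evolution problem associated with a moving convex set in a Hilbert space," *Journal of Differential Equations*, vol. 26, pp. 347–374, 1977.

[24] H.-K. Xu, "Viscosity approximation methods for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 298, pp. 279–291, 2004.
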